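\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\bs{\beta_*}
\def\gs{\gamma_*}
\def\ts{\theta_*}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of the excess risk bound for joint empirical risk minimization with positive-unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In positive-unlabeled (PU) learning, a classifier is trained on a sample in which only some of the positive observations carry a label. When the chance of being labeled depends on the features, it can be estimated together with the class posterior by minimizing one non-convex empirical risk. For the double logistic model, Rejchel, Teisseyre and Mielniczuk bounded the excess risk of the minimizer by means of a contraction inequality for vector-valued functions. We give a short, self-contained proof of their theorem which does without this inequality. Two formulas for odds express the log-likelihood through three nested applications of the increasing function $\log\sigma$, where $\sigma$ is the logistic function. Each application is then removed by observing that a maximizer responds monotonically to the change of one sign. No Lipschitz estimate, Khintchine inequality or induction over the sample is needed. The constant in the bound drops from $32$ to $12$.
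\end{abstract}

\begin{keyword}
positive-unlabeled learning \sep double logistic model \sep excess risk \sep Rademacher average \sep risk consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{PU learning}
In positive-unlabeled (PU) data, a labeled observation is known to be positive, while an unlabeled one may belong to either class \cite{BekkerDavis2020}. A register of confirmed frauds is an example: a transaction missing from the register may be honest, or it may have escaped inspection. The probability that a positive observation receives a label is called the propensity score. It often depends on the features, as when large transactions are inspected more often than small ones.

The probability of seeing a label is the product of the propensity score and the posterior probability of the positive class. In the double logistic model both factors are logistic, and they can be fitted together by maximum likelihood. The loss is then a non-convex function of two linear predictors, so the classical contraction principle, which concerns functions of one variable, does not apply to it directly.

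\subsection{Related works}
The model was studied by Gong et al.\ \cite{Gong2021} and by Furma\'nczyk et al.\ \cite{Furmanczyk2023}. The latter paper proves identifiability up to an interchange of the two factors, and consistency of local likelihood maximizers. Risk bounds for a known propensity score are given in \cite{Coudray2023}.

Our subject is the main theorem of Rejchel, Teisseyre and Mielniczuk \cite[Theorem 1]{RTM}. It concerns $n$ observations of $p$ features, each sub-Gaussian with parameter $\mu$, and an empirical risk minimizer over the $l_1$ ball of radius $r$ around the true parameter. It states that, with probability at least $1-\delta$, the excess risk is at most
\begin{equation}
\label{old}
\frac{32\mu r}{\delta}\sqrt{\frac{\log p}{n}}.
\end{equation}

The core of the proof in \cite{RTM} is Maurer's vector contraction inequality \cite{Maurer2016}, extended there to suprema of absolute values. Maurer's proof, in turn, combines Khintchine's inequality with the induction which Meir and Zhang \cite{MeirZhang2003} used for the scalar contraction principle of Ledoux and Talagrand \cite{Ledoux1991}. This route can be trimmed, since a one-sided supremum suffices and Khintchine's inequality is elementary in dimension two. It still requires a Lipschitz estimate for the loss, an additional array of $2n$ random signs, and an induction that replaces the summands one at a time. The vector contraction inequality of Foster and Rakhlin \cite{FosterRakhlin2019} is an alternative, but it brings extra logarithmic factors.

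\subsection{Contribution and proposed method}
We keep the standard outer steps of \cite{RTM}: Markov's inequality, symmetrization and the bound on a maximum of sub-Gaussian variables. The last two are proved in place. We replace the core by an identity for the loss and a lemma whose proof adds two inequalities.

Both ingredients have antecedents. The identity uses the probability that an unlabeled observation is positive, whose expression as an odds ratio appears in \cite{ElkanNoto2008,Furmanczyk2023}. Removing nested nonlinearities one after another is familiar from the analysis of neural networks \cite{KoltchinskiiPanchenko2002,BartlettMendelson2002}. The statement of our lemma is a special case of the scalar contraction principle, and the maximizers for the two values of a sign are also compared in the induction step of \cite{MeirZhang2003,Maurer2016}. Our observation is that, for an increasing function, one family of maximizers serves all the summands at once, so the induction disappears.

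The paper contains the following results.
\begin{enumerate}
\item The double logistic loss is written in terms of a single increasing function of one variable, see \eqref{nested}.
\item The bound \eqref{old} is proved from first principles, with $12$ in place of $32$ (Theorem \ref{main}).
\item The bound covers every point of the ball which fits the sample at least as well as the true parameter. Risk consistency \cite[Theorem 2]{RTM} follows at once (Theorem \ref{consist}).
\end{enumerate}

\section{Excess risk in joint risk optimization}

\subsection{Preliminaries}
Let $X\in\R^p$ be the feature vector, $Y\in\{0,1\}$ the unobserved class and $S\in\{0,1\}$ the label indicator, with $S\le Y$. The data are independent copies $(X_i,S_i)$, $i=1,\ldots,n$, of $(X,S)$. Write $\sigma(t)=1/(1+\exp(-t))$. The two assumptions of this section are those of \cite{RTM}.

\begin{assumption}
\label{A1}
There is $\ts=(\bs,\gs)\in\R^{2p}$ with $|\bs|_1>|\gs|_1$ such that
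\[
P(Y=1|X=x)=\sigma(\bs^Tx),\qquad P(S=1|Y=1,X=x)=\sigma(\gs^Tx).
\]
\end{assumption}

Thus $P(S=1|X=x)=\sigma(\bs^Tx)\sigma(\gs^Tx)$, and the loss is the negative log-likelihood
\[
\phi(a,b,s)=-s\log[\sigma(a)\sigma(b)]-(1-s)\log[1-\sigma(a)\sigma(b)].
\]
The risk and the empirical risk of $\theta=(\beta,\gamma)$ are
\[
Q(\theta)=\Ex\,\phi(\beta^TX,\gamma^TX,S),\qquad
Q_n(\theta)=\frac1n\sum_{i=1}^n\phi(\beta^TX_i,\gamma^TX_i,S_i).
\]

We now rewrite the loss using $g(t)=\log\sigma(t)$. If a probability $q$ has log-odds $t=\log[q/(1-q)]$, then $g(t)=\log q$ and $g(-t)=\log(1-q)$. Put $y=\sigma(a)$, $e=\sigma(b)$ and $h=y(1-e)/(1-ye)$. In the model, $h$ is the probability that an unlabeled observation is positive. We have
\[
\frac{h}{1-h}=\frac{y}{1-y}\,(1-e),\qquad \frac{ye}{1-ye}=\frac{e}{1-e}\,h .
\]
By the first formula, $h$ has log-odds $a+g(-b)$. By the second, $ye$ has log-odds $b+g(a+g(-b))$. Hence, for $s\in\{0,1\}$,
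\begin{equation}
\label{nested}
-\phi(a,b,s)=g\Big((2s-1)\big[\,b+g\big(a+g(-b)\big)\big]\Big).
\end{equation}

\subsection{Theoretical analysis for risk minimizers}
For $r,w>0$ let $K=\{\theta:|\theta-\ts|_1\le r\}$, and consider any minimizers
\[
\hat\theta\in\arg\min_{\theta\in K}Q_n(\theta),\qquad
\tilde\theta\in\arg\min_{|\theta|_1\le w}Q_n(\theta).
\]
In \cite{RTM} the two halves of $\tilde\theta$ are also ordered by their norms. This affects neither $Q$ nor $Q_n$.

\begin{assumption}
\label{A2}
For some $\mu>0$, the coordinates of $X_i$ satisfy $\Ex\exp(tX_{ij})\le\exp(\mu^2t^2/2)$ for all $t\in\R$ and $j=1,\ldots,p$.
\end{assumption}

Since $|g(t)|\le|t|+\log2$, formula \eqref{nested} shows that $\phi$ grows at most linearly. So $Q$ is finite and continuous, and all maxima below are integrable. The excess risk is $R(\theta)=Q(\theta)-Q(\ts)$. By Assumption \ref{A1} it is the mean Kullback--Leibler divergence between the true and the fitted law of $S$ given $X$, so it is non-negative.

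\begin{theorem}
\label{main}
Let $r>0$ and $\delta\in(0,1)$. Under Assumptions \ref{A1} and \ref{A2}, with probability at least $1-\delta$, every $\theta\in K$ with $Q_n(\theta)\le Q_n(\ts)$ satisfies
\begin{equation}
\label{new}
R(\theta)\le\frac{6\mu r}{\delta}\sqrt{\frac{2\log(2p)}{n}}.
\end{equation}
In particular, for $p\ge2$ and any choice of $\hat\theta$,
\begin{equation}
\label{new2}
P\left(R(\hat\theta)\le\frac{12\mu r}{\delta}\sqrt{\frac{\log p}{n}}\right)\ge1-\delta.
\end{equation}
\end{theorem}

\begin{theorem}
\label{consist}
Let $p\ge2$, $\log p=o(n)$ and $w=C(n/\log p)^{1/2-\eta}$ with constants $C>0$ and $\eta\in(0,1/2)$. If Assumptions \ref{A1} and \ref{A2} hold with $\mu$ and $|\ts|_1$ bounded in $n$, then $R(\tilde\theta)\to0$ in probability.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{consist}]
For large $n$ we have $|\ts|_1\le w$. Then $Q_n(\tilde\theta)\le Q_n(\ts)$ and $|\tilde\theta-\ts|_1\le2w$, so \eqref{new} applies to $\tilde\theta$ with $r=2w$. For each fixed $\delta$, its right-hand side is $O\big(((\log p)/n)^{\eta}\big)$, which tends to zero.
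\end{proof}

The restriction $p\ge2$ is implicit in \cite{RTM}, because \eqref{old} vanishes for $p=1$ and the bound is then false. That case is covered by \eqref{new}. Likewise, the consistency proof in \cite{RTM} treats $\mu$ and $|\ts|_1$ as constants, and we have made this explicit. Examples concerning both points are in \ref{AppB}.

To prove Theorem \ref{main}, let $\eps=(\eps_1,\ldots,\eps_n)$ be uniform on $\{-1,1\}^n$ and independent of the data, and let $\Ex_\eps$ denote the average over $\eps$ alone. The Rademacher average of a continuous map $f=(f_1,\ldots,f_n):K\to\R^n$ is
\[
\A(f)=\Ex_\eps\max_{\theta\in K}\sum_{i=1}^n\eps_if_i(\theta).
\]
Clearly $\A(f+f')\le\A(f)+\A(f')$, and $\A(f)$ does not change when some of the $f_i$ are multiplied by $-1$. We write $g(f)$ for the map with components $g(f_i)$.

\begin{lemma}
\label{flip}
For every continuous $f:K\to\R^n$ we have $\A(g(f))\le\A(f)$.
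\end{lemma}

The proof, given in \ref{AppA}, uses only that $g(t)$ and $t-g(t)=\log(1+\exp(t))$ are both strictly increasing.

\begin{proof}[Proof of Theorem \ref{main}]
Define
\[
U=\max_{\theta\in K}\,[Q(\theta)-Q_n(\theta)]-[Q(\ts)-Q_n(\ts)]\ \ge 0 .
\]
Every $\theta\in K$ with $Q_n(\theta)\le Q_n(\ts)$ has $R(\theta)\le U$. By Markov's inequality, \eqref{new} will follow from
\begin{equation}
\label{goal}
n\,\Ex U\le6\mu r\sqrt{2n\log(2p)}.
\end{equation}

Put $a_i(\theta)=\beta^TX_i$, $b_i(\theta)=\gamma^TX_i$ and $L_i=-\phi(a_i,b_i,S_i)$. Let $L_i'$ be the same functions computed from an independent copy of the sample. Then
\begin{equation}
\label{sym}
n\,\Ex U=\Ex\max_K\sum_{i=1}^n(L_i-\Ex L_i')
\le\Ex\max_K\sum_{i=1}^n(L_i-L_i')
=\Ex\max_K\sum_{i=1}^n\eps_i(L_i-L_i')\le2\,\Ex\A(L).
\end{equation}
The four steps use, in order, the equality $\Ex Q_n(\ts)=Q(\ts)$, Jensen's inequality, the symmetry of the independent functions $L_i-L_i'$, and subadditivity of the maximum.

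Now fix the data. Apply Lemma \ref{flip} to the three occurrences of $g$ in \eqref{nested}, starting from the outermost one. As the signs $2S_i-1$ and the sign of $-b$ do not affect $\A$, we get
\begin{equation}
\label{peel}
\A(L)\le\A\big(b+g(a+g(-b))\big)\le\A(b)+\A\big(a+g(-b)\big)\le\A(a)+2\A(b).
\end{equation}
Let $V=\sum_{i=1}^n\eps_iX_i$. Since $\Ex_\eps V=0$, we have $\A(a)=\Ex_\eps\max_K(\beta-\bs)^TV\le r\,\Ex_\eps|V|_\infty$, and the same bound holds for $\A(b)$. Thus \eqref{sym} and \eqref{peel} give $n\,\Ex U\le6r\,\Ex|V|_\infty$.

Finally, Jensen's inequality, independence of the observations and Assumption \ref{A2} yield, for $t>0$,
\[
\exp\big(t\,\Ex|V|_\infty\big)\le\sum_{j=1}^p\Ex\big[\exp(tV_j)+\exp(-tV_j)\big]\le2p\exp(n\mu^2t^2/2).
\]
The choice $t=\sqrt{2\log(2p)/(n\mu^2)}$ gives $\Ex|V|_\infty\le\mu\sqrt{2n\log(2p)}$, which proves \eqref{goal}. Inequality \eqref{new2} follows because $Q_n(\hat\theta)\le Q_n(\ts)$ and $\log(2p)\le2\log p$ for $p\ge2$.
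\end{proof}

\section{Conclusions}
The double logistic loss depends on two linear predictors, but it is built from them by additions, changes of sign and one increasing function. This reduces the central step in the theorem of Rejchel, Teisseyre and Mielniczuk to the single line \eqref{peel}, and it gives a smaller constant. The proof of Theorem \ref{main} makes no use of Assumption \ref{A1}. The same bound on $Q(\theta)-Q(\ts)$ therefore holds in a misspecified model, for any fixed reference point $\ts$.

\appendix

\section{}
\label{AppA}

\begin{proof}[Proof of Lemma \ref{flip}]
For each $\eps\in\{-1,1\}^n$ choose a maximizer $\theta(\eps)\in K$ of $\sum_j\eps_jg(f_j(\theta))$. Fix $i$ and all signs other than $\eps_i$. Let $\theta^\pm$ be the maximizers chosen for $\eps_i=\pm1$, and put $u^\pm=f_i(\theta^\pm)$ and $B=\sum_{j\ne i}\eps_jg(f_j)$. By maximality,
\[
B(\theta^+)+g(u^+)\ge B(\theta^-)+g(u^-),\qquad
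B(\theta^-)-g(u^-)\ge B(\theta^+)-g(u^+).
\]
Adding these inequalities gives $g(u^+)\ge g(u^-)$, so $u^+\ge u^-$. As $t-g(t)$ is increasing, it follows that
\[
\tfrac12\big[g(u^+)-g(u^-)\big]\le\tfrac12\big[u^+-u^-\big].
\]
The two sides are the averages over $\eps_i$ of $\eps_i\,g(f_i(\theta(\eps)))$ and of $\eps_if_i(\theta(\eps))$. Averaging over the other signs and summing over $i$, we obtain
\[
\A(g(f))=\Ex_\eps\sum_{i=1}^n\eps_i\,g\big(f_i(\theta(\eps))\big)\le\Ex_\eps\sum_{i=1}^n\eps_if_i(\theta(\eps))\le\A(f).\qedhere
\]
\end{proof}

\section{}
\label{AppB}

The following examples explain the conventions in Theorems \ref{main} and \ref{consist}. They are not used in the proofs.

\emph{The bound \eqref{old} fails for $p=1$.} Take $n=1$, $X$ uniform on $\{-1,1\}$ and $\ts=(1,0)$. The event $\{X_1=1,S_1=1\}$ has probability $\sigma(1)/4$. On this event $\hat\theta$ maximizes $\sigma(\beta)\sigma(\gamma)$ over $K$, so $\sigma(\hat\beta)\sigma(\hat\gamma)>P(S=1|X=1)$ and $R(\hat\theta)>0$. This contradicts \eqref{old} for $\delta<\sigma(1)/4$.

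\emph{Consistency requires control of $|\ts|_1$ when the model varies with $n$.} Take $p=2$, $X$ uniform on $\{-w^{-2},w^{-2}\}^2$, $\bs=(w^2,0)^T$ and $\gs=0$. Both assumptions hold, with $\mu=1$ once $w\ge1$. The fitted probabilities $\sigma(\beta^TX)\sigma(\gamma^TX)$ tend to $1/4$ uniformly over $|\theta|_1\le w$, whereas $P(S=1|X)$ takes the values $\sigma(\pm1)/2\ne1/4$. Hence $R(\tilde\theta)$ converges to a positive limit.

\end{document}
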